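# A short proof of posterior consistency for logistic Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a self-contained proof of the theorem of Tokdar and Ghosh (2007) that a randomly rescaled logistic Gaussian process prior yields a weakly and strongly consistent posterior. Strong consistency is obtained without metric entropy, tests, small ball estimates or Borell's inequality. After a slight reweighting of the true distribution, the fluctuation of the log-likelihood is a single normal variable under the prior, with variance $o(n)$, and can be integrated out exactly. The argument is the same in every dimension and needs no differentiability of the covariance. It also gives concentration on Kullback–Leibler neighborhoods, which is stronger than $L_1$ consistency.

*Keywords:* Gaussian process; Logistic transformation; Density estimation; Posterior consistency; Kullback–Leibler support

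## 1. Introduction

The practice of exponentiating and normalizing a Gaussian process to get a prior on densities goes back to Leonard (1978) and Lenk (1988). Consistency of the resulting posterior was established by Tokdar and Ghosh (2007). They described the sup-norm support of a Gaussian process with a random scale. When this support contains every continuous function, they deduced weak consistency at continuous and piecewise continuous densities. Under a tail condition on the scale, they obtained strong consistency throughout the Kullback–Leibler (KL) support from the entropy criterion of Ghosal et al. (1999). They used one sieve in dimension one and another, requiring a smooth covariance, in higher dimensions.

The most economical later treatment that we know is that of van der Vaart and van Zanten (2008). It builds a sieve from Borell's isoperimetric inequality, bounds its entropy through the Cameron–Martin theorem, and then invokes a general theorem based on tests. An unbounded random scale calls, in addition, for small ball estimates that are explicit in the scale. Van der Vaart and van Zanten (2009) derived these for stationary fields whose spectral measure has an exponential moment. Dolera et al. (2022, 2026) take a different route, through Wasserstein distances, for Gaussian priors on a Hilbert space whose covariance is suitably linked to the Fisher information. These papers obtain rates of contraction, which we do not pursue. Other general approaches to strong consistency are given by Walker (2004) and Bariletto and Walker (2026).

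Our purpose is to show that the theorem of Tokdar and Ghosh needs none of this machinery. The data enter the log-likelihood through a linear functional of the process, so the prior integral can be bounded by the identity $Ee^Z=e^{\operatorname{Var}(Z)/2}$ for a centered normal $Z$. If the functional is centered at the true distribution, its variance is in general of order $n$, which is just too large. We center it instead at a reweighting of the true distribution that matches the observed frequencies of a family of boxes. The variance then drops to $o(n)$, and strong consistency follows in a few lines. As far as we know, this argument is new. The proofs leading to weak consistency are short versions of classical arguments, credited where they occur.

Section 2 defines the prior, and Section 3 recalls the notions of consistency. Section 4 finds the sup-norm and KL supports. Section 5 proves strong consistency and ends with the theorem of Tokdar and Ghosh under its original hypotheses (Corollary 5.3). The Appendix explains why two auxiliary statements of their paper are replaced here rather than reproved.

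## 2. The logistic Gaussian process prior

Let $I=[0,1]^d$ and $\mathbb R_+=[0,\infty)$, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. For a function $w$ on $I$, put $f_w=e^w/\int_I e^w$. Fix a measurable $\mu:I\to\mathbb R$ with $\int_I e^\mu<\infty$.

Let $W_0$ be a centered Gaussian process on $\mathbb R_+^d$ with covariance $\sigma_0$. For $b\in\mathbb R_+^d$ and $s,t\in I$, write
$$W_b(t)=W_0(bt),\qquad \sigma_b(s,t)=\sigma_0(bs,bt),$$
with products taken coordinatewise. (The symbols $W_0$ and $\sigma_0$ always denote the unscaled objects.) Let $\beta\sim H$ be a random point of $\mathbb R_+^d$, independent of $W_0$, and put $W=W_\beta$. The prior $\Pi$ is the law of $f_{\mu+W}$. The symbols $\Pr$, $E$ and $\|Y\|_2=(EY^2)^{1/2}$ refer to $(W_0,\beta)$ alone, with any data held fixed.

Our standing assumption is the following.

**(R)** There are $L>0$ and $0<a\le1$ such that $\|W_0(s)-W_0(t)\|_2^2\le L|s-t|^a$ for all $s,t\in\mathbb R_+^d$.

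By Kolmogorov's criterion we may then take $W_0$ to have continuous paths. For strong consistency we add a tail condition.

**(T)** There are $c>0$ and $0<\gamma<1/d$ such that $\Pr(|\beta|>n^\gamma)\le e^{-cn}$ for all large $n$.

**Remark.** Tokdar and Ghosh work under three conditions:

- (A1) $\sigma_0(t,t)$ is bounded above and bounded away from zero;
- (A2) $\|W_0(s)-W_0(t)\|_2\le C|s-t|^q$ for some $C,q>0$;
- (A3) covariance matrices at distinct points are nonsingular.

These imply (R) with $a=\min(2q,1)$: use (A2) when $|s-t|\le1$ and (A1) otherwise.

## 3. Preliminaries on consistency

Let $X_1,X_2,\ldots$ be independent with law $P_0$ and density $f_0$ on $I$. Write $E_0$ for expectation over the sample, $P_n$ for the empirical measure, and $\nu g$ for $\int g\,d\nu$. The posterior is
$$\Pi(D\mid X_1,\ldots,X_n)=\frac{\int_D R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

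**Definition.** The posterior is *weakly* (respectively *strongly*) *consistent* at $f_0$ if the posterior probability of each weak (respectively $L_1$) neighborhood of $f_0$ tends to one almost surely.

**Definition.** Let $K(f_0,f)=P_0\log(f_0/f)$. The *KL support* $KL(\Pi)$ consists of the densities $f_0$ such that $\Pi(f:K(f_0,f)<\delta)>0$ for every $\delta>0$.

We use two elementary facts. First, $g=\log(f_0/f)$ satisfies $P_0g^-\le P_0e^{-g}\le1$, so
$$P_0|\log(f_0/f)|\le K(f_0,f)+2.\tag{1}$$
Second, for nonnegative statistics $Y_n$, Markov's inequality and the Borel–Cantelli lemma give
$$E_0Y_n\le e^{-cn}\ \text{ for large }n\quad\Longrightarrow\quad Y_n\le n^2e^{-cn}\ \text{ eventually, a.s.}\tag{2}$$

The next result is due to Schwartz (1965). We include the standard proof.

**Theorem 3.1.** *Let $f_0\in KL(\Pi)$. Then $e^{n\delta}\int R_n\,d\Pi\to\infty$ a.s. for every $\delta>0$, and the posterior is weakly consistent at $f_0$.*

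**Proof.** If $K(f_0,f)<\delta$, then $e^{n\delta}R_n(f)\to\infty$ a.s. by the strong law. Fubini's theorem and Fatou's lemma give the first claim.

The complement of a weak neighborhood is covered by finitely many sets $D=\{f:\int\varphi f\ge\varepsilon\}$ with $|\varphi|\le1$, $P_0\varphi=0$ and $0<\varepsilon\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, each $f\in D$ has $\int e^{-\varepsilon\varphi/2}f\le e^{-\varepsilon^2/4}$. Hence
$$E_0\Big[e^{-n\varepsilon P_n\varphi/2}\int_DR_n\,d\Pi\Big]\le e^{-n\varepsilon^2/4}.$$
As $P_n\varphi\to0$ a.s., (2) yields $\int_DR_n\,d\Pi\le e^{-n\varepsilon^2/4+o(n)}$ a.s. Now apply the first claim with $\delta<\varepsilon^2/4$. □

## 4. Weak consistency of the posterior

By Theorem 3.1, it suffices to determine $KL(\Pi)$. We begin with the support of $W$ in the space $C(I)$ of continuous functions with the sup-norm. Put
$$\mathscr A_b=\operatorname{span}\{\sigma_b(t,\cdot):t\in I\},\qquad \mathscr A=\bigcup_{b\in\operatorname{support}(H)}\mathscr A_b,$$
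and let a bar denote closure in $C(I)$.

**Theorem 4.1.** *A function $w$ belongs to $\bar{\mathscr A}$ if and only if $\Pr(\|W-w\|_\infty<\varepsilon)>0$ for every $\varepsilon>0$.*

**Proof.** Let $S_b$ be the support of $W_b$, that is, the smallest closed subset of the separable space $C(I)$ containing $W_b$ almost surely. If $W_b'$ is an independent copy and $u^2+v^2=1$, then $uW_b+vW_b'$ has the law of $W_b$. So $ux+vy\in S_b$ whenever $x,y\in S_b$. Taking $y=x$ gives $\lambda x\in S_b$ for $|\lambda|\le\sqrt2$, and by iteration for all real $\lambda$. Taking $u=v$ then gives $x+y\in S_b$. Thus $S_b$ is a closed linear subspace.

A finite signed measure $\nu$ on $I$ annihilates $S_b$ exactly when $\nu W_b=0$ a.s. By the identities
$$E[W_b(t)\,\nu W_b]=\nu\sigma_b(t,\cdot),\qquad E(\nu W_b)^2=\int\nu\sigma_b(t,\cdot)\,\nu(dt),$$
this happens exactly when $\nu$ annihilates $\mathscr A_b$. The Hahn–Banach and Riesz theorems now give $S_b=\bar{\mathscr A}_b$.

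Finally, $p(b)=\Pr(\|W_b-w\|_\infty<\varepsilon)$ is lower semicontinuous, by continuity of paths and Fatou's lemma. So $\int p\,dH>0$ if and only if $p(b)>0$ for some $b\in\operatorname{support}(H)$. This says that $w$ is at distance less than $\varepsilon$ from $\mathscr A$. □

For the usual covariances, a single scale already gives full support.

**Theorem 4.2.** *If all coordinates of $b$ are positive, then $\bar{\mathscr A}_b=C(I)$ in each of the following cases:*

(a) *$d=1$ and $\sigma_0(s,t)=1+\min(s,t)$;*

(b) *$d=1$ and $\sigma_0(s,t)=\phi(s-t)$, where $\phi$ is continuous, $\phi(0)>0$, and $\phi(x)\to0$ as $|x|\to\infty$;*

(c) *$\sigma_0(s,t)=\prod_{l=1}^d\sigma_0^{(l)}(s_l,t_l)$, and the conclusion holds for each factor at the scale $b_l$.*

**Proof.** In case (a), $\mathscr A_b$ consists of all continuous piecewise linear functions.

In case (b), Bochner's theorem gives $\phi(x)=\int e^{i\xi x}G(d\xi)$ for a nonzero finite measure $G$. This measure has no atoms, because $G\{\xi\}=\lim_{r\to\infty}(2r)^{-1}\int_{-r}^re^{-i\xi x}\phi(x)\,dx=0$. If $\nu$ annihilates $\mathscr A_b$, then
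$$0=\iint\sigma_b\,d\nu\,d\nu=\int|\hat\nu(b\xi)|^2\,G(d\xi).$$
The Fourier transform $\hat\nu$ is thus an entire function with uncountably many zeros, and $\nu=0$.

In case (c), $\bar{\mathscr A}_b$ is a linear space containing all products $g_1(t_1)\cdots g_d(t_d)$ of continuous functions, and hence all polynomials. □

Case (b) includes every continuous positive definite probability density $\phi$, since such a function is uniformly continuous and integrable.

To pass from functions to densities, put $h=\log(f_0/f_\mu)$. For bounded measurable $w$,
$$g_w:=\log\frac{f_0}{f_{\mu+w}}=h-w+\log\int_Ie^wf_\mu.\tag{3}$$
In particular, by (1) and (3), $f_0\in KL(\Pi)$ forces $P_0|h|<\infty$.

**Theorem 4.3.** *If $\bar{\mathscr A}=C(I)$, then $KL(\Pi)=\{f_0:K(f_0,f_\mu)<\infty\}$. When $\mu$ is bounded, this set contains every bounded density.*

**Proof.** One inclusion has just been noted. For the other, suppose $K(f_0,f_\mu)<\infty$, so that $P_0|h|<\infty$ by (1). The functional
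$$\kappa(w)=K(f_0,f_{\mu+w})=P_0h-P_0w+\log\int_Ie^wf_\mu$$
is continuous under uniformly bounded a.e. convergence. Let $h_j$ be $h$ truncated to $[-j,j]$. Since $|h_j|\le|h|$ and $e^{h_j}f_\mu\le f_0+f_\mu$, dominated convergence gives $\kappa(h_j)\to0$. Each $h_j$ is a uniformly bounded a.e. limit of continuous functions. Therefore, for every $\delta>0$, the open set $\{w\in C(I):\kappa(w)<\delta\}$ is nonempty. It has positive probability by Theorem 4.1. □

**Remark.** For a fixed scale, Theorem 4.1 is classical (Kallianpur and Nadkarni, 1972), and the approach through linearity of the support is found in Rajput (1977). Theorem 4.2(b) uses the usual Fourier argument for universal kernels (Micchelli et al., 2006). The approximation in Theorem 4.3 is the one behind the variational formula of Donsker and Varadhan (1975).

## 5. Strong consistency of the posterior

We need two standard inequalities for independent variables (see McDiarmid, 1989).

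- *Chernoff's bound.* If $N$ is binomial with mean $\lambda$ and $0<\eta\le1$, then $|N-\lambda|>\eta\lambda$ has probability at most $2e^{-\eta^2\lambda/3}$.
- *The bounded differences inequality.* Let $F$ be a function of independent variables that changes by at most $r_i$ when only the $i$th variable is changed. Then $F$ exceeds its mean by more than $x>0$ with probability at most $\exp(-2x^2/\sum_ir_i^2)$.

The first theorem constructs the reweighting described in the Introduction.

**Theorem 5.1.** *Let $f_0$ be any density on $I$, and let $0<\gamma<1/d$. There are probability measures $dQ_n=\rho_n\,dP_0$, depending on $X_1,\ldots,X_n$, such that almost surely*
$$\|\rho_n-1\|_\infty\to0\qquad\text{and}\qquad\sup_{|b|\le n^\gamma}s_n(b)^2=o(n),$$
*where $s_n(b)=\|n(P_n-Q_n)W_b\|_2$.*

**Proof.** *The boxes.* Fix $\gamma<\theta<1/d$, and put $m=\lceil n^\theta\rceil$ and $k=m^d$. Cut $I$ along the first coordinate into $m$ slabs of equal $P_0$-probability. Cut each slab along the second coordinate into $m$ pieces of equal probability, and continue through all $d$ coordinates. This is possible because $P_0$ has a density, and it produces boxes $I_1,\ldots,I_k$ of probability $1/k$.

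At each stage an edge of length one is divided into $m$ parts, so the edges in any given direction have average length $1/m$. The diameters $\Delta_j$ of the boxes therefore have average at most $d/m$. By Jensen's inequality,
$$\frac1k\sum_{j=1}^k\Delta_j^a\le(d/m)^a.\tag{4}$$

Let $N_j$ be the number of observations in $I_j$, and set $\rho_n=kN_j/n$ on $I_j$. By Chernoff's bound, $\|\rho_n-1\|_\infty>\eta$ has probability at most $2k\,e^{-\eta^2n/(3k)}$. This is summable in $n$ because $\theta d<1$, which proves the first assertion.

*One scale.* Fix $b$ with $|b|\le n^\gamma$, and let $J_i$ be the index of the box containing $X_i$. Then
$$n(P_n-Q_n)W_b=\sum_{i=1}^n\xi_i,\qquad \xi_i=k\int_{I_{J_i}}\{W_b(X_i)-W_b(t)\}\,P_0(dt).$$
Condition on $J=(J_1,\ldots,J_n)$, which determines $\rho_n$, and suppose that $\rho_n\le2$. Put $r_i^2=L(n^\gamma\Delta_{J_i})^a$. Since $N_j\le2n/k$, (4) gives
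$$\sum_{i=1}^nr_i^2\le v_n:=2Ld^a\,n^{1-a(\theta-\gamma)}.$$

By (R), $\|W_b(s)-W_b(t)\|_2\le r_i$ for $s,t\in I_{J_i}$. Hence $\|\xi_i\|_2\le r_i$, and moving $X_i$ within its box changes $s_n(b)$ by at most $r_i$. Given $J$, the $X_i$ are independent, and $X_i$ has law $P_0(\cdot\mid I_{J_i})$. So for each path of $W_0$ the $\xi_i$ are conditionally independent with mean zero, and Fubini's theorem gives
$$E_0[s_n(b)^2\mid J]=\sum_iE_0\big[\|\xi_i\|_2^2\mid J\big]\le v_n.$$
By the bounded differences inequality with $x=\sqrt{v_n}\log n$, the bound
$$s_n(b)\le\sqrt{v_n}\,(1+\log n)\tag{5}$$
fails with conditional probability at most $n^{-2\log n}$.

*All scales.* A grid of mesh $n^{-2/a}$ in $[0,n^\gamma]^d$ has polynomially many points, and almost surely $\rho_n\le2$ eventually. By the Borel–Cantelli lemma, almost surely (5) holds on the whole grid for all large $n$. If $|b-b'|\le n^{-2/a}$, then (R) gives
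$$|s_n(b)-s_n(b')|\le2n\sup_{t\in I}\|W_b(t)-W_{b'}(t)\|_2\le2\sqrt L.$$
Thus eventually $\sup_{|b|\le n^\gamma}s_n(b)\le\sqrt{v_n}(1+\log n)+2\sqrt L=o(\sqrt n)$. □

**Theorem 5.2.** *Assume* (R) *and* (T), *and let $f_0\in KL(\Pi)$. For every $\varepsilon>0$, almost surely,*
$$\limsup_{n\to\infty}\frac1n\log\Pi\big(f:K(f_0,f)>\varepsilon\mid X_1,\ldots,X_n\big)\le-\min(\varepsilon,c).$$
*In particular, the posterior is strongly consistent at $f_0$.*

**Proof.** Take $Q_n$ from Theorem 5.1 and put $\eta_n=\|\rho_n-1\|_\infty$. Since $P_n-Q_n$ annihilates constants, (3) gives
$$-\frac1n\log R_n(f_{\mu+w})=P_ng_w=Q_ng_w+(P_n-Q_n)h-(P_n-Q_n)w.\tag{6}$$
The middle term does not involve $w$. It tends to zero a.s., by the strong law and the bound $|Q_nh-P_0h|\le\eta_nP_0|h|$. If $K(f_0,f_{\mu+w})=P_0g_w>\varepsilon$ and $\eta_n\le1$, then (1) gives
$$Q_ng_w\ge P_0g_w-\eta_nP_0|g_w|\ge(1-\eta_n)\varepsilon-2\eta_n.$$
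Consequently, almost surely and uniformly over these $w$,
$$R_n(f_{\mu+w})\le e^{-n\varepsilon+o(n)}\,e^{n(P_n-Q_n)w}.$$

With the sample fixed, $n(P_n-Q_n)W_b$ is a centered normal variable with variance $s_n(b)^2$. Integrating over $W_0$ and then over $\beta$, we get
$$E\big[R_n(f_{\mu+W});\ K(f_0,f_{\mu+W})>\varepsilon,\ |\beta|\le n^\gamma\big]\le e^{-n\varepsilon+o(n)}\sup_{|b|\le n^\gamma}e^{s_n(b)^2/2}=e^{-n\varepsilon+o(n)}.$$
The remaining scales contribute at most $Y_n=E[R_n(f_{\mu+W});\,|\beta|>n^\gamma]$. By (T), $E_0Y_n\le e^{-cn}$ for large $n$, so (2) gives $Y_n\le e^{-cn+o(n)}$ a.s.

This bounds the numerator of the posterior probability, and its denominator is at least $e^{-o(n)}$ by Theorem 3.1. Strong consistency follows from Pinsker's inequality $\|f-f_0\|_1^2\le2K(f_0,f)$. □

It remains to check that the original hypotheses are covered.

**Corollary 5.3** (Tokdar and Ghosh, 2007). *Assume* (A1)–(A3).

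(i) *The sup-norm support of $W$ is $\bar{\mathscr A}$. If $\bar{\mathscr A}=C(I)$ and $\mu$ is continuous, then $KL(\Pi)$ contains every bounded density, and in particular every continuous or piecewise continuous one.*

(ii) *The posterior is weakly consistent at every $f_0\in KL(\Pi)$.*

(iii) *It is strongly consistent at every $f_0\in KL(\Pi)$ if one of the following holds for some $c>0$ and all large $n$:*

- *$d=1$ and $\Pr(\beta>n^{q/2})<e^{-cn}$;*
- *$\Pr(|\beta|>\beta_n)<e^{-cn}$, where $\beta_n,M_n\to\infty$, $M_n^2\beta_n^{-2\alpha}\ge c_1n$ and $M_n^{d/\alpha}=o(n)$, for some $c_1>0$ and some positive integer $\alpha$.*

**Proof.** Condition (R) holds by the remark in Section 2, so (i) and (ii) follow from Theorems 4.1, 4.3 and 3.1. For (iii), we verify (T) and apply Theorem 5.2.

In the first case, splitting $[0,1]$ into $N$ equal parts gives $\|W_0(1)-W_0(0)\|_2\le CN^{1-q}$ for all $N$. So (A3) forces $q\le1$, and (T) holds with $\gamma=q/2$.

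In the second case, $\beta_n^{2\alpha}\le M_n^2/(c_1n)=o(n^{2\alpha/d-1})$. So (T) holds with $\gamma=1/d-1/(2\alpha)$, which is positive because $\beta_n\to\infty$. □

**Remark.** In the second case, Tokdar and Ghosh also require $\sigma_0(t,\cdot)$ to have $2\alpha+2$ continuous derivatives. This is not needed, so rough covariances such as $\exp(-\sum_l|s_l-t_l|)$ are covered in every dimension. The endpoint $\gamma=1/d$ lies outside both their hypotheses and ours. Van der Vaart and van Zanten (2009) reach it for their smooth stationary fields.

**Remark.** The boxes in Theorem 5.1 are a population version of the statistically equivalent blocks of Gessaman (1970). Barron (1988) used partitions to construct tests for posterior consistency, and the removal of a set of exponentially small prior mass also goes back to that work. The quantity $s_n(b)/n$ is a maximum mean discrepancy, and controlling one by bounded differences is standard (Gretton et al., 2012).

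## Appendix A

Two auxiliary statements of Tokdar and Ghosh (2007) do not hold in the generality in which they are printed. Nothing above depends on this Appendix.

*The sieve estimate.* Their Theorem 5.1 is the step toward the first case of Corollary 5.3(iii). It asserts in part that $\Pr(\sup_{|s-t|<1/n}|W(s)-W(t)|\ge\varepsilon/12)$ is exponentially small in $n$. Take $\sigma_0(s,t)=\exp(-|s-t|^{1/2})$ and $\beta\equiv1$, which satisfy its hypotheses with $q=1/4$. The increment $W(1/(2n))-W(0)$ has variance of order $n^{-1/2}$, so the probability is at least $e^{-C'\sqrt n}$ for some constant $C'$. The estimate therefore fails for this prior, although its intended consequence, strong consistency, holds by Theorem 5.2.

*Product covariances.* Their Theorem 4.5, which is stated without (A3), asks only that the union over scales of the spaces $\mathscr A_b$ be dense for each factor. Our Theorem 4.2(c) asks for density at one scale, which holds in all their examples. The weaker hypothesis is not sufficient, as we now show.

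Choose bounded Lipschitz functions $g_j$ on $\mathbb R_+$, each vanishing near zero, whose restrictions are dense in $\{g\in C[0,1]:g(0)=0\}$. Choose $b_j>0$ so that $g_i(\cdot/b_i)$ vanishes on $[0,b_j]$ for $i<j$. Let $\varepsilon_j>0$ decrease so fast that $u=\sum_j\varepsilon_jg_j(\cdot/b_j)$ is bounded and Lipschitz, and $\sum_{i>j}\varepsilon_i\sup|g_i|\le\varepsilon_j/j$. Then $|u(b_jt)/\varepsilon_j-g_j(t)|\le1/j$ on $[0,1]$.

For the covariance $1+u(s)u(t)$ we have $\mathscr A_b=\operatorname{span}\{1,u(b\,\cdot)\}$, and the union of these spaces is dense in $C[0,1]$. For the product of two copies of this covariance, every $w\in\mathscr A$ has the form $w_1(t_2)+u(bt_1)w_2(t_2)$. All $3\times3$ matrices $(w(x_i,y_j))$ are therefore singular, and this property passes to $\bar{\mathscr A}$. It fails for $1+t_1t_2+t_1^2t_2^2$, so $\bar{\mathscr A}\ne C([0,1]^2)$.
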